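\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Sd}{S^{d-1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
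\allowdisplaybreaks

\begin{document}

\title{The Paulsen Problem for Tight $p$-Frames in the Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Keywords:} Paulsen problem, tight $p$-frames, spherical designs, tightness potential, Wasserstein space, gradient flows

\begin{abstract}
In this paper we determine how far a nearly tight $p$-frame can be from a tight one, for every even $p\geq4$. For probability measures on the unit sphere of $\Rd$ whose frame bounds have relative error at most $\eps$, the worst squared Wasserstein distance to the tight $p$-frames has order $\min\{1,\eps d^{p/2-1}\}$, with constants depending only on $p$. For frames of $N$ unit vectors, where the tight frame must again have $N$ unit vectors, we prove a bound $C\eps^{\alpha}$ with $C$ and $\alpha$ independent of $N$. It is also shown that, in contrast with the case $p=2$, one cannot take $\alpha=1$ when $p\geq12$ and $d$ is large. As an application, every local minimizer of the $p$-frame potential with sufficiently many vectors becomes exactly tight after $O(d^{3p/2})$ of its vectors are replaced.
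\end{abstract}

\section{Introduction}\label{sec:intro}

Let $p$ be an even integer and let $d\geq2$. The probabilistic $p$-frame potential of a Borel probability measure $\mu\in P(\Sd)$, and the associated tightness potential, are
$$PFP_p(\mu)=\iint\ip{x}{y}^p\,d\mu(x)\,d\mu(y),\qquad TP_p(\mu)=PFP_p(\mu)-A,\qquad A=\frac{(p-1)!!}{d(d+2)\cdots(d+p-2)}.$$
The tightness potential is nonnegative and vanishes exactly on the tight $p$-frames \cite{EOp}. Finite tight $p$-frames of unit vectors correspond to antipodal spherical designs of strength $p+1$, and they give isometric embeddings of $\ell_2^d$ into $\ell_p^N$ \cite{Reznick}.

Wickman and Okoudjou \cite{WO} constructed Wasserstein gradient flows for a tightness potential with $p=2$, bounded from below the distance to the nearest tight frame, and proposed using such flows for higher even $p$. A computation of this kind returns a frame that is only nearly tight, in the sense that
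\begin{equation}\label{nearly}
(1-\eps)A|y|^p\leq\int\ip{x}{y}^p\,d\mu(x)\leq(1+\eps)A|y|^p\qquad\forall y\in\Rd.
\end{equation}
One then wants to know whether an exactly tight frame lies nearby. For $p=2$ this is the Paulsen problem, and its Wasserstein version was posed by Ehler and Okoudjou \cite[Problem 1]{EOover}. The known solutions for $p=2$ exploit the fact that a linear map makes any frame tight. Nothing similar is available for $p\geq4$, where tightness amounts to about $d^p/p!$ equations.

Our main results answer the question for all even $p\geq4$. Theorem \ref{main_prob} shows that the largest squared Wasserstein distance from a measure satisfying \eqref{nearly} to the tight $p$-frames has order
$$\min\{1,\ \eps\,d^{p/2-1}\},$$
uniformly in $\eps$ and $d$. Theorem \ref{main_finite} treats frames of $N$ unit vectors, for which mass cannot be split. It gives the same upper bound with an additional term of order $d^{3p/2}/N$, and it gives a bound $C\eps^\alpha$ that does not involve $N$ at all. It also shows that a bound linear in $\eps$ and independent of $N$, which holds for $p=2$, is false for every $p\geq12$ in large dimensions.

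The upper bounds rest on two results. The first, Proposition \ref{ball}, says that a form within $c\,d^{1-p/2}$ of $|y|^p$ on the sphere is a positive mixture of $p$-th powers of linear forms. We prove it by prescribing the cumulants of a polynomial image of a Gaussian vector. The second, Proposition \ref{uniform_loj}, is a \L ojasiewicz inequality for the tightness potential whose exponent does not depend on $N$ and whose constants are polynomial in $N$. The lower bounds come from tight $p$-frames with so few atoms that many forms are singular at all of them.

\subsection{Tight $p$-frames and forms}\label{sec:forms}

From now on $p\geq4$ is even. Unless we say otherwise, the positive constants $c$, $C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $p$.

Let $\cF_k$ be the space of real forms of degree $k$ on $\Rd$, and let $D=\dim\cF_p$. Thus $D\asymp d^p$, while $A\asymp d^{-p/2}$. We identify a form with its symmetric multilinear form, and write $\norm{F}_\infty=\max_{\Sd}|F|$. A theorem of Banach \cite{Banach} states that
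\begin{equation}\label{banach}
|F(v_1,\dots,v_k)|\leq\norm{F}_\infty|v_1|\cdots|v_k|\qquad\forall F\in\cF_k.
\end{equation}
On the unit ball, the gradient and Hessian of $F\in\cF_p$ therefore have norms at most $p\norm{F}_\infty$ and $p(p-1)\norm{F}_\infty$. The spherical gradient is $\nabla_SF(x)=\nabla F(x)-pF(x)x$. Since $\ip{x}{y-x}=-|x-y|^2/2$ on the sphere, Taylor's formula gives
\begin{equation}\label{taylor}
|F(x)-F(y)|\leq|\nabla_SF(x)|\,|x-y|+\tfrac12p^2\norm{F}_\infty|x-y|^2\qquad\forall x,y\in\Sd.
\end{equation}

The Bombieri inner product $[F,G]$ on $\cF_p$ is the Euclidean inner product of the corresponding symmetric tensors, and $\norm{\cdot}_B$ is its norm. Put $\ell_x(y)=\ip{x}{y}^p$ and $\omega(y)=|y|^p$. Then $[F,\ell_x]=F(x)$. In particular $\norm{\ell_x}_B=1$ for $x\in\Sd$, and $\norm{F}_\infty\leq\norm{F}_B$.

Let $\sigma$ be the uniform probability measure on $\Sd$, so that $\int\ell_x\,d\sigma(x)=A\omega$.

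\begin{definition}
The \emph{frame form} of $\mu\in P(\Sd)$ is $F_\mu=\int\ell_x\,d\mu(x)$. We write
$$F_\mu=A(\omega+G_\mu),\qquad \eps(\mu)=\norm{G_\mu}_\infty,$$
and call $\mu$ a \emph{tight $p$-frame} if $\eps(\mu)=0$.
\end{definition}

Thus $\eps(\mu)$ is the least $\eps$ for which \eqref{nearly} holds. We always have $\int G_\mu\,d\sigma=0$ and $\int F\,d\mu=[F,F_\mu]$. It follows that $\mu$ is tight if and only if $\int F\,d\mu=\int F\,d\sigma$ for all $F\in\cF_p$, and that
\begin{equation}\label{tp_norm}
TP_p(\mu)=A^2\norm{G_\mu}_B^2.
\end{equation}
A finite frame $X=(x_1,\dots,x_N)\in(\Sd)^N$, in which vectors may be repeated, is identified with $\mu_X=\frac1N\sum_i\delta_{x_i}$.

\subsection{The Paulsen problem and the Wasserstein space}\label{sec:paulsen}

Measures and finite frames are compared by
$$W_2^2(\mu,\nu)=\inf_{\gamma\in\Gamma(\mu,\nu)}\iint|x-y|^2\,d\gamma(x,y),\qquad \dist^2(X,Y)=\frac1N\sum_{i=1}^N|x_i-y_i|^2,$$
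where $\Gamma(\mu,\nu)$ is the set of couplings. Clearly $W_2(\mu_X,\mu_Y)\leq\dist(X,Y)$. The probabilistic Paulsen problem asks for the size of
$$\Pi_{p,d}(\eps)=\sup_{\eps(\mu)\leq\eps}\ \inf_{\eps(\tau)=0}W_2^2(\mu,\tau),\qquad\mu,\tau\in P(\Sd).$$
The finite problem asks, given $X$, for a tight $Y\in(\Sd)^N$ with $\dist^2(X,Y)$ small in terms of $\eps(X)$. The classical formulation also allows a relative error $\eps$ in the norms of the vectors. Normalizing the vectors first reduces it to ours, at the cost of a constant.

For $p=2$, the first bounds were obtained from flows by Bodmann and Casazza \cite{BC} and by Casazza, Fickus and Mixon \cite{CFM}, and they depend on $N$. Whether this dependence could be removed was the central question until Kwok, Lau, Lee and Ramachandran \cite{KLLR} proved, in our normalization, $\dist^2=O(\eps d^{11/2})$. Hamilton and Moitra \cite{HM} improved this to $O(\eps d)$. The optimal order $O(\eps)$ was recently obtained for complex frames \cite{Complex}. Without the constraint on the norms, the closest Parseval probabilistic frame is the canonical one \cite{CO}. For $p\geq4$ we know of no earlier quantitative bound that is independent of $N$, and of no sharp estimate of $\Pi_{p,d}$.

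\subsection{Averaging sets, cumulants and the \L ojasiewicz inequality}\label{sec:tools}

We use three known results. The first is Kane's quantitative form of the theorem of Seymour and Zaslavsky \cite{SZ} on equal-weight quadrature.

\begin{lemma}\emph{\cite[Theorem 4]{Kane}}\label{kane}
Let $\nu$ be a Borel probability measure on a path-connected space, and let $W$ be a finite-dimensional space of bounded continuous functions containing the constants. Let $V\subset W$ consist of the functions with $\nu$-mean zero, suppose that $M=\dim V>0$, and put $K=\sup_{f\in V\setminus\{0\}}\sup f/|\inf f|$. Then for every integer $m>(M-1)(K+1)$ there are points $y_1,\dots,y_m$ with $\frac1m\sum_if(y_i)=\int f\,d\nu$ for all $f\in W$.
\end{lemma}

If $\nu$ has full support, then $K$ is finite by compactness, so the conclusion holds for all large $m$.

We write $\kappa_l(\xi)$ for the $l$-th cumulant of a random variable $\xi$. Cumulants add under independent sums, and joint cumulants are multilinear. The second result is the diagram formula.

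\begin{lemma}\emph{\cite{PT}}\label{diagram}
Suppose that each of $\xi_1,\dots,\xi_l$ is a product of centered, jointly Gaussian variables. Their joint cumulant is the sum, over those pairings of all the factors that join $\xi_1,\dots,\xi_l$ into a connected graph, of the product of the covariances of the pairs.
\end{lemma}

The third is the gradient inequality of \L ojasiewicz.

\begin{lemma}\emph{\cite{Loj}}\label{loj}
If $f\geq0$ is real analytic on a compact real analytic Riemannian manifold, then there are $c>0$ and $\beta<2$, depending on $f$, such that $|\nabla f|^2\geq cf^\beta$ wherever $0<f\leq c$.
\end{lemma}

We also use the Tarski--Seidenberg theorem and Puiseux expansions of semialgebraic functions, for which we refer to \cite{BCR}.

\subsection{Outline of the paper}

Section \ref{sec:ball} constructs measures and finite frames with a prescribed frame form. Section \ref{sec:small} constructs the tight $p$-frames used in the lower bounds. Section \ref{sec:flow} studies the gradient flow of the tightness potential near its zero set. The main results, Theorems \ref{main_prob} and \ref{main_finite}, are in Section \ref{sec:main}. Section \ref{sec:related} gives the application to local minimizers and lists what remains open.

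\section{The Distance to Tight $p$-Frames}

\subsection{Prescribing the frame form}\label{sec:ball}

A nearly tight frame can be repaired by mixing in a measure whose error points in the opposite direction. The larger the error that this measure can carry, the less of it is needed. A polynomial density with respect to $\sigma$, found by inverting the Funk--Hecke formula, is guaranteed to be nonnegative only for errors of size $O(d^{-p/2})$. The next result gains a factor of $d$.

\begin{proposition}\label{ball}
There is $c_0\in(0,1]$, depending only on $p$, with the following property. Put
$$\rho=c_0\,d^{1-p/2}.$$
If $G\in\cF_p$ satisfies $\int G\,d\sigma=0$ and $\norm{G}_\infty\leq\rho$, then $G=G_\nu$ for some $\nu\in P(\Sd)$.
\end{proposition}

\begin{proof}
Let $0<\delta\leq1$, and let $\mathcal B$ be the compact convex set of tuples $T=(T_2,T_4,\dots,T_p)$ with
$$T_k\in\cF_k,\qquad\norm{T_k}_\infty\leq\delta\,d^{1-k/2}.$$
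For each $k$, take independent standard Gaussian vectors $g_1,\dots,g_{k-1}$ in $\Rd$ and set
$$Z_k=g_1+\dots+g_{k-1}+T_k(g_1,\dots,g_{k-1},\cdot\,).$$
This vector is an odd function of $(g_1,\dots,g_{k-1})$, so its odd cumulants vanish.

Fix $y\in\Sd$ and an even $l\leq p$. Write $\ip{Z_k}{y}=U+V$, where $U=\sum_i\ip{g_i}{y}$ and $V=T_k(g_1,\dots,g_{k-1},y)$. Then $\kappa_l(U+V)$ is the sum over $j$ of $\binom lj$ times the joint cumulant of $j$ copies of $V$ and $l-j$ copies of $U$. We evaluate these by expanding $V$ in coordinates and using Lemma \ref{diagram}.

The term $j=0$ equals $k-1$ if $l=2$, and zero otherwise. Let $j\geq1$. In a connected pairing, each copy of $U$ is paired with a slot of a copy of $V$, and this inserts $y$ into that slot. Two slots of the same copy of $V$ have covariance zero. Hence the term $j=1$ vanishes unless $l=k$, in which case it equals $k\cdot(k-1)!\,T_k(y)=k!\,T_k(y)$.

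For $j\geq2$, each nonzero contribution is a contraction of $j$ copies of $T_k$ along a connected multigraph. Exactly $l$ slots carry the vector $y$, so the graph has $e=(jk-l)/2$ edges. Choose a spanning tree, and write each of the other $e-j+1$ contractions as a sum over an orthonormal basis. This produces $d^{e-j+1}$ contractions along a tree, with unit vectors in all the remaining slots. Each of them is at most $\norm{T_k}_\infty^j$ in absolute value, as one sees by removing one leaf at a time and applying \eqref{banach}. The contribution of the pairing is therefore bounded by
$$d^{\,e-j+1}\,\delta^j\,d^{\,j(1-k/2)}=\delta^j\,d^{1-l/2}.$$
The number of pairings is bounded in terms of $p$.

Now take $Z_2,Z_4,\dots,Z_p$ independent and let $Z$ be their sum. With $s=\sum_k(k-1)$, we have shown that for even $l\leq p$ and all $y\in\Rd$,
$$\kappa_l(\ip{Z}{y})=s|y|^2\mathbf 1_{\{l=2\}}+l!\,T_l(y)+R_l(T)(y),\qquad\norm{R_l(T)}_\infty\leq C_0\delta^2d^{1-l/2}.$$
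Here $R_l(T)\in\cF_l$ depends polynomially on $T$, and $C_0\geq1$ depends only on $p$. Fix $\delta=1/C_0$, and put $b=(p-1)!!\,s^{p/2}$ and $c_0=\delta/b$. Given $G$ as in the statement, the continuous map
$$T\longmapsto\Big(\frac{bG\,\mathbf 1_{\{l=p\}}-R_l(T)}{l!}\Big)_{l=2,4,\dots,p}$$
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. For that choice of $T$, the cumulants of $\ip{Z}{y}$ of order less than $p$ are those of a centered Gaussian with variance $s|y|^2$, and the $p$-th cumulant is $bG(y)$. Thus
$$\E\ip{Z}{y}^p=b\,(\omega(y)+G(y)).$$
Define $\nu$ by $\int f\,d\nu=(A/b)\,\E\big[|Z|^pf(Z/|Z|)\big]$, where the integrand is zero if $Z=0$. Then $\int\ell_x\,d\nu(x)=A(\omega+G)$. Integrating this identity against $\sigma$ shows that $\nu$ has mass one.
\end{proof}

We will also need a version with equal weights.

\begin{proposition}\label{ball_finite}
There is an integer $N_0=O(d^{3p/2})$ such that, if $m\geq N_0$, $G\in\cF_p$, $\int G\,d\sigma=0$ and $\norm{G}_\infty\leq\rho/2$, then there are $y_1,\dots,y_m\in\Sd$ with
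$$\sum_{i=1}^m\ell_{y_i}=mA(\omega+G).$$
In particular, tight $p$-frames of $m$ unit vectors exist for all $m\geq N_0$.
\end{proposition}

\begin{proof}
By Proposition \ref{ball} there is $\nu'$ with $G_{\nu'}=2G$. Then $\nu=(\sigma+\nu')/2$ has $G_\nu=G$. We apply Lemma \ref{kane} to $\nu$ and $W=\cF_p$, regarded as a space of functions on the sphere. Every $h\in W$ satisfies
$$\norm{h}_\infty\leq\sqrt D\,\norm{h}_{L^2(\sigma)}\leq C\sqrt D\,\norm{h}_{L^1(\sigma)}.$$
The first inequality holds because $W$ is rotation invariant. The second follows by homogeneity from the equivalence of the $L^1$ and $L^2$ norms of Gaussian polynomials of degree $p$ \cite[Chapter 5]{Janson}.

If $f\in W$ has $\nu$-mean zero, then $h=f-\min f$ is nonnegative and $\int h\,d\sigma\leq2\int h\,d\nu=2|\min f|$. Hence $K+1\leq C\sqrt D$, and Lemma \ref{kane} applies whenever $m\geq CD^{3/2}$.
\end{proof}

\subsection{Tight $p$-frames with small support}\label{sec:small}

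The lower bounds require weighted tight $p$-frames with $o(d^{p-1})$ atoms. We obtain them by thinning a product measure with a dual BCH code, a method due to Kuperberg \cite{Kuperberg}. These codes give the required saving when the alphabet is smaller than $p$. We therefore first imitate a Gaussian variable by a sum of many variables over a small alphabet. Set
$$q=5\quad\text{if }6\leq p\leq16,\qquad\qquad q=2^k\ \text{ with }\ 2q<p\leq4q\quad\text{if }p\geq18.$$
For a function $a:\F_q\to\R$, let $\kappa_l(a)$ be the $l$-th cumulant of its value at a uniformly random point.

\begin{lemma}\label{signs}
For every even $l$ with $4\leq l\leq p$, the function $a\mapsto\kappa_l(a)$ takes both signs.
\end{lemma}

\begin{proof}
By Hadamard factorization, the $l$-th cumulant of a finitely supported law is $-(l-1)!\sum\zeta^{-l}$, where $\zeta$ runs over the zeros of its moment generating function. For the uniform law on $\{0,\dots,q-1\}$ these zeros are purely imaginary, so $(-1)^{l/2+1}\kappa_l>0$.

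To get the other sign, consider a Bernoulli law with odds $e^z$, $z>0$, and put $\varphi=\arctan(z/\pi)$. The same formula gives
$$(-1)^{l/2+1}\kappa_l=\frac{2(l-1)!}{\pi^l}\sum_{n=1,3,5,\dots}\operatorname{Re}\,(n+i\tan\varphi)^{-l}.$$
The first term of the sum is $\cos^l\varphi\,\cos l\varphi$, and the others total at most $1.2\cdot3^{-l}$ in absolute value. Since $(3\cos0.6)^4\,|\cos1.65|>1.2$, the sum is negative whenever
\begin{equation}\label{window}
\varphi\leq0.6\qquad\text{and}\qquad l\varphi\in[1.65,\,4.5]+2\pi\mathbb Z.
\end{equation}

Let $q=5$. The odds $4$ give $\varphi=0.415\ldots$, which satisfies \eqref{window} for $l=4,6,8,10$. The odds $3/2$ give $\varphi=0.128\ldots$, which works for $l=16$. The function with values $-1,0,0,0,1$ has moment generating function $e^{-s}(e^s+e^z)(e^s+e^{-z})/5$, where $e^z=(3+\sqrt5)/2$. Its even cumulants are twice those of the Bernoulli law with these odds. Here $\varphi=0.297\ldots$, which works for $l=12,14$.

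Let $q=2^k$, so that $k\geq3$. For $l=4$ use the odds $7$, for which $\varphi=0.554\ldots$. For $l\geq6$ use the probabilities $(1+x)/2$ with $x=2^{-j}$ and $1\leq j\leq k-1$. Then $z=2\artanh x$ and
$$0.99\cdot\frac{2x}{\pi}\leq\varphi\leq1.057\cdot\frac{2x}{\pi}.$$
For $x=1/2$ this is a direct evaluation. For $x\leq1/4$ it follows from $x\leq\artanh x\leq1.03x$ and $v-v^3/3\leq\arctan v\leq v$. Consequently \eqref{window} holds if $lx\in[3,6.6]\cup[13.2,16]$. As $j$ increases, $lx$ is repeatedly halved, starting from $l/2\geq3$ and ending at $2l/q\leq8$. If the last value is at most $6.6$, some value lies in $[3,6.6]$. Otherwise the next to last value lies in $[13.2,16]$.
\end{proof}

\begin{proposition}\label{small}
There is a tight $p$-frame in $P(\Sd)$ with $O(d^{p-2})$ atoms. If $p\geq12$, there is one with $O(d^{p-3})$ atoms.
\end{proposition}

\begin{proof}
It suffices to find a random vector $Z$ in $\Rd$ with that many values such that $\E\ip{Z}{y}^p$ is a positive multiple of $|y|^p$. One then passes to the sphere as at the end of the proof of Proposition \ref{ball}.

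Let $p=4$, and let $n$ be the power of $4$ with $d\leq n<4d$. There are $n/2+1$ mutually unbiased orthonormal bases of $\R^n$ \cite{CCKS}. The uniform measure on their union has potential $3/(n(n+2))$, so it is tight. Its orthogonal projection to $\Rd$ is the required law.

Let $p\geq6$, and let $B$ be the closed unit ball in the space of mean-zero functions $a:\F_q\to\R$. No nontrivial linear combination of $\kappa_4,\kappa_6,\dots,\kappa_p$ is nonnegative on $B$. Indeed, on replacing $a$ by $ta$ and letting $t\to0$, its term of lowest degree would be nonnegative, contrary to Lemma \ref{signs}. So the origin is interior to the convex hull of the image of $B$ under $(\kappa_4,\dots,\kappa_p)$. Mixing a small multiple of the uniform measure on $B$ with a finitely supported measure, we obtain a probability measure of full support under which $\kappa_4,\dots,\kappa_p$ have mean zero. The mean of $\kappa_2$ is positive. Lemma \ref{kane} now gives finitely many elements of $B$ with the same averages. After adjoining their negatives, we have $a_1,\dots,a_r$, depending only on $p$, with
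$$\sum_j\kappa_2(a_j)>0,\qquad\sum_j\kappa_l(a_j)=0\quad\text{for }l=1\text{ and for }3\leq l\leq p.$$

Let $m$ be least with $q^m\geq dr$, and choose distinct $t_{ij}\in\F_{q^m}$ for $i\leq d$ and $j\leq r$. Let $f$ be a uniformly random polynomial over $\F_{q^m}$ of degree less than $p$, and let $\Tr$ be the trace to $\F_q$. Define $Z$ by its coordinates
$$Z^{(i)}=\sum_{j=1}^ra_j\big(\Tr f(t_{ij})\big),\qquad 1\leq i\leq d.$$
Any $p$ of the symbols $\Tr f(t_{ij})$ are independent and uniform. The moments of $Z$ up to degree $p$ are therefore the same as if all the symbols were independent, and so they are those of a nondegenerate isotropic Gaussian vector.

Finally, $\Tr(bt^{qn})=\Tr(b^{1/q}t^n)$. Hence each function $\Tr f$ can be written using a constant in $\F_q$ and only those exponents $1\leq n\leq p-1$ that are not divisible by $q$. Thus $Z$ takes at most
$$q\cdot(q^m)^{p-1-\lfloor(p-1)/q\rfloor}=O\big(d^{\,p-1-\lfloor(p-1)/q\rfloor}\big)$$
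values. By the choice of $q$, the integer $\lfloor(p-1)/q\rfloor$ is at least $1$, and it is at least $2$ when $p\geq12$.
\end{proof}

The next proposition supplies the test function for the lower bound on $\Pi_{p,d}$.

\begin{proposition}\label{witness}
There are a tight $p$-frame $\zeta\in P(\Sd)$ and a form $H\in\cF_p$ such that
$$\norm{H}_\infty=1,\qquad\int H\,d\sigma=0,\qquad\nabla_SH=0\ \text{ on }\supp\zeta,\qquad\norm{H}_B^2\geq c\,d^{p-1}.$$
\end{proposition}

\begin{proof}
Take $\zeta$ from Proposition \ref{small}, and let $V\subset\cF_p$ consist of the forms whose full gradient vanishes at every atom. Its codimension is $O(d^{p-1})$, so $\dim V\geq D/2$ for $d\geq d_0(p)$. By Euler's identity, each element of $V$ vanishes at the atoms. Since $\zeta$ is tight, it also has $\sigma$-mean zero.

Let $H$ be a standard Gaussian element of $(V,\norm{\cdot}_B)$. Then $\E\norm{H}_B^2\geq D/2$, and $H(y)$ is a centered Gaussian of variance at most one for each $y\in\Sd$. The sphere has a $1/(2p)$-net with at most $(1+4p)^d$ points, and by the gradient bound $\norm{H}_\infty$ is at most twice the maximum of $|H|$ on this net. Therefore $\E\norm{H}_\infty^2\leq Cd$. Some nonzero $H\in V$ thus has $\norm{H}_B^2\geq c\,d^{p-1}\norm{H}_\infty^2$, and we normalize it.

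For $d<d_0(p)$ the last requirement is automatic once $c$ is small, since $\norm{H}_B\geq\norm{H}_\infty$. Let $H$ be the normalized zonal harmonic of degree $p$, so that $H(x)=h(x_1)$ on the sphere. The Gauss--Lobatto rule with $p+1$ nodes for the law of $x_1$ under $\sigma$ has positive weights and is exact up to degree $2p-1$. Its nodes are $\pm1$ and the zeros of $h'$. We take for $\zeta$ the $O(d-1)$-invariant measure whose first marginal is this rule.
\end{proof}

\subsection{The gradient flow near the tight frames}\label{sec:flow}

On finite frames, the Wasserstein gradient flow of the tightness potential is
\begin{equation}\label{flow}
\dot x_i=-2\nabla_SF_{\mu_X}(x_i),\qquad1\leq i\leq N.
\end{equation}
Define the squared slope $\cS(\mu)=4\int|\nabla_SF_\mu|^2\,d\mu$. Along \eqref{flow} we have $\frac{d}{dt}TP_p=-\cS$, and the speed of the curve in the metric $\dist$ is $\sqrt{\cS}$.

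Lemma \ref{loj} applies to $TP_p$ on $(\Sd)^N$, but it gives no control of the dependence on $N$. To obtain such control, we use that $TP_p$ and $\cS$ depend only on the moments of degree at most $2p$. This reduces the question to frames with boundedly many distinct vectors. The reduction is a form of the degree principle for multisymmetric polynomials \cite{GRW}, and we include a proof.

\begin{lemma}\label{few}
There is $r=r(p,d)$ such that for every $N$ and every $X\in(\Sd)^N$, some $Y\in(\Sd)^N$ with at most $r$ distinct vectors has the same moments as $X$ up to degree $2p$.
\end{lemma}

\begin{proof}
Let $\phi:\Rd\to\R^n$ list the monomials of degrees $1$ to $2p$, and let $\Phi(X)=\sum_i\phi(x_i)$ on $(\Rd)^N$. Put $r=\max\{n,(2p+1)^d\}$. We may assume that $N>n$.

The partial derivatives $\partial_k\phi(x)$, $x\in\Rd$, span $\R^n$, because a nonconstant polynomial has a nonzero gradient. Hence $\Phi$ is a submersion at some point, and therefore on a dense open set. By Sard's theorem, the configurations whose image is a regular value of $\Phi$ are dense.

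The fiber over such a value is a compact manifold, since it fixes $\sum_i|x_i|^2$. Let $Y$ minimize $\sum_i\sum_ky_{ik}^{2p+2}$ on it. By the Lagrange multiplier rule, there is a polynomial $Q$ of degree at most $2p$ such that every $y_i$ solves
$$(2p+2)\,u_k^{2p+1}=\partial_kQ(u),\qquad1\leq k\leq d.$$
Modulo these equations, every polynomial reduces to one of degree at most $2p$ in each variable. So the system has at most $(2p+1)^d$ solutions.

Now approximate the given $X$ by such configurations, and pass to a limit point $Y$ of the corresponding minimizers. It has at most $r$ distinct vectors and satisfies $\Phi(Y)=\Phi(X)$. In particular $\sum_i(|y_i|^2-1)^2=0$, so its vectors lie on the sphere.
\end{proof}

\begin{proposition}\label{uniform_loj}
There are integers $K,L\geq1$, depending only on $p$ and $d$, such that for all $N\geq2$ and all $X\in(\Sd)^N$ with $TP_p(X)\leq N^{-K}$,
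\begin{equation}\label{loj_N}
\cS(X)\geq N^{-K}\,TP_p(X)^{2-1/L}.
\end{equation}
The flow \eqref{flow} started at such an $X$ converges to a tight $p$-frame $Y$, and
\begin{equation}\label{length}
\dist^2(X,Y)\leq4L^2N^K\,TP_p(X)^{1/L}.
\end{equation}
\end{proposition}

\begin{proof}
In this proof constants may depend on $p$ and $d$. For a probability vector $w\in\R^r$ and $y\in(\Sd)^r$, let $E(w,y)$ and $\cS(w,y)$ be the tightness potential and the squared slope of $\sum_jw_j\delta_{y_j}$. Both are polynomials with rational coefficients. By Lemma \ref{few}, it suffices to prove \eqref{loj_N} for these measures when $Nw\in\mathbb Z^r$.

We first find an exponent that works for every $w$. Let
$$\psi(w,s)=\min\{\cS(w,y):E(w,y)=s\},$$
wherever this set is nonempty. The graph of $\psi$ is semialgebraic, so it is described by the signs of finitely many polynomials. For fixed $w$, the graph of $\psi(w,\cdot)$ has empty interior. It is therefore contained in the zero set of the product of those polynomials that do not vanish identically at this $w$. This product is a nonzero polynomial in $(s,\psi)$ whose degree is at most an integer $L$ independent of $w$.

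Suppose that $\psi(w,s)$ is defined for all small $s>0$. Since $|\nabla_yE|^2\leq\cS$, Lemma \ref{loj} shows that its Puiseux expansion begins with a term $as^b$, where $a>0$ and $b<2$. In the polynomial relation between $s$ and $\psi$, two distinct monomials must have the same leading order. Hence $b$ is rational with denominator at most $L$, and so $b\leq2-1/L$. The only other possibility is that $\psi(w,s)$ is undefined for all small $s>0$. In both cases there is $c\in(0,1]$ such that
\begin{equation}\label{loj_w}
E(w,y)\leq c\quad\Longrightarrow\quad\cS(w,y)\geq c\,E(w,y)^{2-1/L}.
\end{equation}

Next we bound the constant at rational $w$. Let $c(w)>0$ be the supremum of the $c\in(0,1]$ satisfying \eqref{loj_w} for all $y$. Every smaller positive number satisfies it as well. By the Tarski--Seidenberg theorem, the graph of $c(\cdot)$ is described by the signs of finitely many polynomials with integer coefficients. As before, for each $w$ the number $c(w)$ is a root of one of these that does not vanish identically at $w$. If $Nw\in\mathbb Z^r$, clearing denominators shows that $c(w)$ is a nonzero root of a nonzero integer polynomial with coefficients at most $CN^C$ in absolute value. Cauchy's bound gives $c(w)\geq(1+CN^C)^{-1}$. Thus $c(w)>N^{-K}$ for a suitable $K$ and all $N\geq2$, which proves \eqref{loj_N}.

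Along the flow $TP_p$ is nonincreasing, so \eqref{loj_N} remains valid and forces $TP_p\to0$. Moreover, as long as $TP_p>0$,
$$-\frac{d}{dt}TP_p^{1/(2L)}=\frac{\cS}{2L\,TP_p^{1-1/(2L)}}\geq\frac{\sqrt{\cS}}{2LN^{K/2}}.$$
The trajectory therefore has length at most $2LN^{K/2}TP_p(X)^{1/(2L)}$. This gives both its convergence and \eqref{length}.
\end{proof}

\subsection{Solution of the Paulsen problem}\label{sec:main}

We now come to the main results, beginning with probabilistic frames.

\begin{theorem}\label{main_prob}
For every even $p\geq4$ there are $c,C>0$, depending only on $p$, such that for all $d\geq2$ and $\eps>0$,
$$c\,\min\{1,\eps d^{p/2-1}\}\ \leq\ \Pi_{p,d}(\eps)\ \leq\ C\,\min\{1,\eps d^{p/2-1}\}.$$
\end{theorem}

\begin{proof}
Let $\eps(\mu)\leq\eps$. Proposition \ref{ball} gives $\nu$ with $G_\nu=-(\rho/\eps)G_\mu$. With $\delta=\eps/(\eps+\rho)$, the measure $\tau=(1-\delta)\mu+\delta\nu$ is tight. Only a mass $\delta$ has to be moved, so $W_2^2(\mu,\tau)\leq4\delta$. This is the upper bound.

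For the lower bound, take $\zeta$ and $H$ from Proposition \ref{witness}, and take $\nu$ with $G_\nu=\rho H$. Then
\begin{equation}\label{bias}
\int H\,d\nu=[H,F_\nu]=\int H\,d\sigma+A\rho\norm{H}_B^2\geq c\,d^{-p/2}\,d^{1-p/2}\,d^{p-1}=c.
\end{equation}
Let $\delta=\min\{1,\eps/\rho\}$ and $\mu=(1-\delta)\zeta+\delta\nu$. Then $\eps(\mu)=\delta\rho\leq\eps$, and
$$\int H\,d\mu\geq c\,\delta,\qquad\int|\nabla_SH|^2\,d\mu\leq p^2\delta.$$
Let $\tau$ be tight, so that $\int H\,d\tau=0$, and put $W=W_2(\mu,\tau)$. Integrating \eqref{taylor} against an optimal coupling and using the Cauchy--Schwarz inequality, we get
$$c\,\delta\leq p\sqrt\delta\,W+\tfrac12p^2W^2.$$
Hence $W^2\geq c'\delta$.
\end{proof}

\begin{remark}
The left side of \eqref{bias} is at most one. The same computation therefore shows that the radius $\rho$ in Proposition \ref{ball} is optimal up to a factor depending on $p$.
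\end{remark}

For finite frames, mixing is replaced by exchanging some of the vectors. An exchange costs order $1/N$, which is too much when $\eps$ is extremely small, and in that range the gradient flow takes over.

\begin{theorem}\label{main_finite}
Let $p\geq4$ be even, let $d\geq2$, and let $N_0=O(d^{3p/2})$ be as in Proposition \ref{ball_finite}.
\begin{enumerate}[label=(\alph*)]
\item If $N\geq N_0$, then every $X\in(\Sd)^N$ can be turned into a tight $p$-frame $Y\in(\Sd)^N$ by replacing at most $C\big(\eps(X)d^{p/2-1}N+d^{3p/2}\big)$ of its vectors, where $C$ depends only on $p$. In particular,
$$\dist^2(X,Y)\leq4C\Big(\eps(X)\,d^{p/2-1}+\frac{d^{3p/2}}{N}\Big).$$
\item There are $\alpha>0$ and $C'<\infty$, depending only on $p$ and $d$, with the following property. For every $N$ such that $(\Sd)^N$ contains a tight $p$-frame, and every $X\in(\Sd)^N$, there is a tight $p$-frame $Y\in(\Sd)^N$ with
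$$\dist^2(X,Y)\leq C'\,\eps(X)^\alpha.$$
\item If $p\geq12$ and $d$ is sufficiently large in terms of $p$, then (b) is false with $\alpha=1$, even if $N$ is restricted to be sufficiently large.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\eps=\eps(X)$ and $G=G_{\mu_X}$, and set
$$m_0=\frac4\rho\Big(N\eps+\frac{2\sqrt D}{A}\Big)+2N_0=O\big(\eps d^{p/2-1}N+d^{3p/2}\big).$$
If $m_0\geq N$, we replace the whole frame, using Proposition \ref{ball_finite}. Assume that $m_0<N$.

We choose the vectors to be removed by the rounding method of Beck and Fiala \cite{BeckFiala}. A vertex of the nonempty polytope
$$\Big\{\lambda\in[0,1]^N:\ \sum_i\lambda_i\ell_{x_i}=m_0A(\omega+G)\Big\}$$
has at most $D$ fractional coordinates. Round these independently to $0$ or $1$, preserving their means. The expected squared Bombieri norm of the error is at most $D/4$. Hence there is $I\subset\{1,\dots,N\}$ with
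$$\sum_{i\in I}\ell_{x_i}=m_0A(\omega+G)+R,\qquad\norm{R}_\infty\leq\sqrt D.$$
Let $m=|I|$. Integration against $\sigma$ gives $|m-m_0|\leq\sqrt D/A$, so $m_0/2\leq m\leq2m_0$.

The frame becomes tight if the vectors indexed by $I$ are replaced by $y_1,\dots,y_m$ with
$$\sum_j\ell_{y_j}=\sum_{i\in I}\ell_{x_i}-NAG=:mA(\omega+G').$$
Here $\int G'\,d\sigma=0$ and $mAG'=(m_0-m)A\omega+(m_0-N)AG+R$. Therefore
$$\norm{G'}_\infty\leq\frac{N\eps+2\sqrt D/A}{m}\leq\frac\rho2.$$
Since $m\geq N_0$, Proposition \ref{ball_finite} provides the new vectors.

\medskip
(b) Here constants may depend on $p$ and $d$. We may assume that $\eps=\eps(X)\leq1$, since $\dist^2\leq4$. Necessarily $N\geq2$. Put $E=TP_p(X)$, so that $E\leq C\eps^2$ by \eqref{tp_norm}, and let $K$ and $L$ be as in Proposition \ref{uniform_loj}.

If $E\leq N^{-2KL}$, then \eqref{length} gives a tight $Y$ with $\dist^2(X,Y)\leq4L^2E^{1/(2L)}$. If $E>N^{-2KL}$, then $1/N<E^{1/(2KL)}$. In this case there is a tight $Y$ with $\dist^2(X,Y)\leq C(\eps+1/N)$. This follows from (a) when $N\geq N_0$, and it holds for any tight $Y$ when $N<N_0$. So (b) holds with $\alpha=1/(KL)$.

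\medskip
(c) Let $\zeta=\sum_{a=1}^Mw_a\delta_{z_a}$, with all $w_a>0$, be a tight $p$-frame with $M=O(d^{p-3})$ atoms, as in Proposition \ref{small}. For large $d$ we have $Md(d+1)/2<D$. So there is a nonzero $H\in\cF_p$ whose second derivatives all vanish at every $z_a$. By Euler's identity, $H$ vanishes to order at least three at these points, and $\int H\,d\sigma=\int H\,d\zeta=0$.

Let $j\geq3$ be the least order of vanishing of $H|_{\Sd}$ at an atom, and suppose that it is attained at $z_1$. Choose a one-parameter group of rotations $R_s$ with
$$H(R_sz_1)=bs^j+O(s^{j+1}),\qquad b\neq0.$$
In the rest of the proof, constants may depend on all these choices, but not on the parameters $\eta$ and $N$ introduced below.

Let $P_j$ be the Legendre polynomial of degree $j$ for $[0,1]$, normalized so that $|P_j|\leq1$ there. Define probability measures of full support on $[0,1]$ by
$$\lambda_1=(1-w_1)\delta_0+w_1\big(1+\tfrac12P_j(s)\big)\,ds,\qquad\lambda_a=(1-w_a)\delta_0+w_a\,ds\quad(a\geq2).$$
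For $1\leq l\leq j$ we have $\int s^l\,d\lambda_a=w_a/(l+1)$, except that for $(a,l)=(1,j)$ there is an additional term $\gamma\neq0$. By Lemma \ref{kane}, there are an integer $r$ and, for each $a$, nodes $s_{a1},\dots,s_{ar}\in[0,1]$ forming an equal-weight quadrature of degree $j$ for $\lambda_a$.

Let $\eta>0$ be small. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $N$ and integers $n_a$ with $|n_a-Nw_a|\leq\eta^j$. Then $\sum_an_a=N$ because $M\eta^j<1$, and we may assume that $n_a\geq r$ and $N\geq N_0$. Let $X$ consist, for each $a$, of $n_a-r$ copies of $z_a$ together with the $r$ vectors $R_{\eta s_{ai}}z_a$.

For $f\in\cF_p$, put $f_a(s)=f(R_sz_a)$. Every rotation of $\zeta$ is tight, so $\sum_aw_af_a^{(l)}(0)=0$ for all $l\geq1$. Taylor expansion therefore gives, uniformly for $\norm{f}_\infty\leq1$,
$$\sum_{i=1}^Nf(x_i)=\sum_an_af(z_a)+\frac{r\gamma}{j!}\,f_1^{(j)}(0)\,\eta^j+O(\eta^{j+1}).$$
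Taking first $f=\ell_y$ for $y\in\Sd$, and then a multiple of $H$, we obtain
\begin{equation}\label{defect}
N\eps(X)\leq C\eta^j,\qquad\Big|\sum_iH(x_i)\Big|\geq c\,\eta^j.
\end{equation}

Let $Y\in(\Sd)^N$ be tight, so that $\sum_iH(y_i)=0$. Put $\Delta_i=|x_i-y_i|$ and $\Delta^2=\sum_i\Delta_i^2$. If $u(x)$ denotes the distance from $x$ to $\supp\zeta$, then $|\nabla_SH|\leq Cu^{j-1}$ on the sphere. Also $u(x_i)\leq C\eta$ for all $i$, and $u(x_i)=0$ for all but $Mr$ indices. Thus
$$c\,\eta^j\leq\sum_i|H(x_i)-H(y_i)|\leq C\sum_i\big(u(x_i)+\Delta_i\big)^{j-1}\Delta_i\leq C\big(\eta^{j-1}\Delta+\Delta^j\big),$$
which forces $\Delta\geq c\eta$. Together with \eqref{defect}, this gives
$$\dist^2(X,Y)=\frac{\Delta^2}{N}\geq c\,\eta^{2-j}\,\eps(X)>0.$$
Since $j\geq3$, the factor $\eta^{2-j}$ is unbounded as $\eta\to0$.
\end{proof}

\subsection{Application to Local Minimizers and Related Work}\label{sec:related}

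Benedetto and Fickus \cite{BF} proved that for $p=2$ and $N\geq d$, every local minimizer of the frame potential on $(\Sd)^N$ is tight. For higher even $p$, the analogous statement is known for local minimizers among all measures, with respect to mixing \cite{BGMPV}. Stationary points of the related design energy are known to be designs under a hypothesis on their mesh norm \cite{SW}. Theorem \ref{main_finite} shows, with no such hypothesis, that the Benedetto--Fickus theorem holds for every even $p$ up to a number of vectors that does not depend on $N$.

\begin{corollary}\label{local_min}
Let $N\geq N_0$, and let $X$ be a critical point of $PFP_p$ on $(\Sd)^N$ with positive semidefinite Hessian, for instance a local minimizer. Then $X$ can be turned into a tight $p$-frame by replacing $O(d^{3p/2})$ of its vectors.
\end{corollary}

\begin{proof}
Let $R=\sum_i(\ell_{x_i}-A\omega)$, so that $\norm{R}_B^2=N^2TP_p(X)$, and let $H_i$ be the Hessian of $R|_{\Sd}$ at $x_i$. For tangent vectors $v_i$, the second-order condition reads
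$$\sum_iH_i(v_i,v_i)+\Big\|\sum_i\partial_{v_i}\ell_{x_i}\Big\|_B^2\geq0,$$
where $\partial_v\ell_x$ is the derivative in $x$ and $\norm{\partial_v\ell_x}_B^2=p|v|^2$. Moving one vector at a time shows that all eigenvalues of the $H_i$ are at least $-p$. The second term is a quadratic form of rank at most $D$, so at most $D$ of these eigenvalues are negative. Hence $\sum_i\operatorname{tr}H_i\geq-pD$.

On the other hand, the spherical Laplacian $\Delta_S$ acts on $\cF_p$, and its eigenspaces are orthogonal for the rotation-invariant inner product $[\cdot,\cdot]$. Its eigenvalues on forms of mean zero are at most $-2d$. Therefore
$$\sum_i\operatorname{tr}H_i=\sum_i\Delta_SR(x_i)=[\Delta_SR,R]\leq-2d\,\norm{R}_B^2.$$
It follows that $N\eps(X)=\norm{R}_\infty/A\leq\sqrt{pD/(2d)}\,/A=O(d^{p-1/2})$. Now apply Theorem \ref{main_finite}(a).
\end{proof}

Proposition \ref{ball} concerns the cone of sums of even powers of linear forms, which was studied by Reznick \cite{Reznick}. Blekherman estimated its inscribed Euclidean balls and its volume \cite{Blek1,Blek2}. Our argument requires an inscribed ball for the uniform norm, since that is the norm in which frame bounds are measured. The idea of repairing approximate moments by mixing in a small measure appears, for almost $k$-wise independent distributions on the cube, in the work of Alon, Goldreich and Mansour \cite{AGM}.

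Several questions remain. We do not claim that the term $d^{3p/2}$ in Theorem \ref{main_finite}(a) is optimal. Our proof of part (b) does not identify the best exponent $\alpha$, and part (c) leaves the cases $4\leq p\leq10$ undecided. Finally, Corollary \ref{local_min} does not settle whether, for every even $p$ and all large $N$, the local minimizers are themselves tight.

\end{document}
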